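# Stabilizability Conditions for Linear Stochastic Systems with Multiplicative Noise Under Hard Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when inputs of bounded amplitude can keep the moments of a linear Itô system with additive and state-multiplicative noise bounded. Assume that the additive noise is not confined to a proper invariant subspace. We prove that all moments can be kept bounded if and only if the system is mean-square stabilizable and no moment of the unforced system grows exponentially. For a single moment of order at least two, we give a necessary condition and a sufficient condition for general systems, and an exact criterion for systems that are marginally stable in mean square. For the second moment, the sufficient condition requires a stable subsystem that precedes $k=0,1,2,3,4,\dots$ neutral subsystems to have a decaying moment of order $2,3,5,7.5,12.5,\dots$. None of these orders can be lowered.

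**Index Terms.** Stochastic systems, input saturation, multiplicative noise, moment Lyapunov exponents.

## I. Introduction

Since actuators saturate, a basic question about a linear plant is whether inputs of bounded amplitude can stabilize it. For deterministic plants the answer is classical [1]–[3]: global stabilization is possible if and only if the plant is stabilizable without the constraint and has no exponentially growing mode.

Several works treat additive noise. Bounded variance for critically unstable plants was reported in [4]. For marginally stable discrete-time plants it was proved in [5] with a large enough input bound, and in [6] with any bound. Impossibility results for strictly unstable plants appear in [7], [8]. For ergodic time-varying coefficients, [9] relates nonpositive Lyapunov exponents to bounded null controllability along almost every coefficient path.

Cetinkaya and Kishida [10] considered Itô systems with both additive and multiplicative noise. When the unforced second moment grows exponentially, they found a level of average input power below which stabilization fails, and they showed that this level is exact for scalar systems. Their result excludes small amplitude bounds for such plants. It leaves open which plants a bounded input can stabilize.

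We address that question. Let $g(p)$ be the exponential growth rate of the $p$th moment of the unforced system. Call a subsystem *neutral* if it evolves by random rotations, as does an integrator or an oscillator with a noisy frequency. The necessity statements below assume that the additive noise is not confined to a proper invariant subspace.

1. All moments can be kept bounded if and only if the system is mean-square stabilizable and $g(p)\le0$ for all $p>0$ (Theorem 3.3). Without multiplicative noise this is the condition of [1]–[3].
2. To bound a moment of order $q\ge2$, every irreducible subsystem must be neutral or already have a decaying $q$th moment (Theorem 3.1).
3. Conversely, for a mean-square stabilizable system it suffices that each non-neutral subsystem have a decaying moment of an explicit order $\Gamma_k$, where $k$ counts the neutral subsystems after it (Theorem 3.2). The order $\Gamma_k$ grows exponentially in $k$ and is optimal for every $k$ (Proposition 3.6).
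4. If the unforced second moment is bounded, there is an exact criterion for each $q\ge2$ (Theorem 4.1).

The analysis differs from the additive case in two ways. Stable subsystems generate power-law tails [11], and each subsystem sets the noise intensity of those after it. Our controller uses a random change of coordinates, in the spirit of forwarding [12], to turn the neutral part into integrators driven by martingales. Each martingale is sent to its own copy of an integrator chain, which is regulated by Korobov's controllability function [13].

Section II describes the problem and collects lemmas. Section III contains the general conditions, and Section IV treats marginally stable systems. Sections V and VI give examples and conclusions.

**Notation:** $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $a_+=\max(a,0)$. Matrix inequalities refer to the semidefinite order. The letters $c$ and $L$ denote small and large positive constants that may change from line to line. The pair $(W,\tilde W)$ is a standard Wiener process with respect to a filtration $\{\mathcal F_t\}$.

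## II. Bounded Control of Continuous-Time Linear Stochastic Systems

Consider the system
$$dx=(Ax+Bu)\,dt+\sum_{i=1}^{\ell}C_ix\,dW_i+D\,d\tilde W,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
Given $\bar u>0$, a policy is *admissible* if it is progressively measurable and $|u(t)|\le\bar u$ for all $t$. For $q\ge2$, the control goal is
$$\sup_{t\ge0}\mathbb E|x(t)|^q<\infty. \tag{2}$$

Let $\Phi(t)$ be the fundamental matrix of the unforced system ($u=0$, $D=0$). Its moment Lyapunov exponent is
$$g(p)=\lim_{t\to\infty}\tfrac1t\log\mathbb E|\Phi(t)|^p=\inf_{t>0}\tfrac1t\log\mathbb E|\Phi(t)|^p,\qquad p\ge0.$$
This function is finite and convex with $g(0)=0$, so $g(p)/p$ is nondecreasing. The system is *mean-square stabilizable* if $g(2)<0$ after $A$ is replaced by $A+BK$ for some $K$.

For fixed $T$, variation of constants gives
$$x(t+T)=\Phi(t+T)\Phi(t)^{-1}x(t)+f. \tag{3}$$
The matrix in (3) is independent of $\mathcal F_t$ and distributed as $\Phi(T)$. Each conditional moment of $f$ given $\mathcal F_t$ is bounded by a constant, uniformly in $t$ and in the admissible policy.

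A subspace is *invariant* if $A$ and all $C_i$ preserve it, or equivalently if each $\Phi(t)$ preserves it almost surely. We call $D$ *exciting* if no proper invariant subspace contains its range. This holds, for example, if $DD^{\mathsf T}>0$.

A *cascade* is a choice of coordinates $x=(x_1,\dots,x_r)$ in which $A$ and all $C_i$ are block lower triangular. Write $x_{<j}=(x_1,\dots,x_{j-1})$. The diagonal blocks $A^{(j)},C_i^{(j)}$ define a fundamental matrix $\Phi_j$ and an exponent $g_j$. Block $j$ is

- *$p$-stable* if $g_j(p)<0$;
- *neutral* if $\Phi_j(t)$ is almost surely orthogonal for all $t$ in some fixed basis, which we then use;
- *irreducible* if it has no nontrivial invariant subspace.

Every cascade can be refined to one with irreducible blocks.

We need five lemmas. The first two serve the impossibility results. The norm in Lemma 2.1(ii) is a continuous-time version of Protasov's extremal norm [14], and a result like (iii) is known under hypoellipticity [15].

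**Lemma 2.1.** *Let $p\ge1$.*

*(i) In any cascade, $g(p)=\max_jg_j(p)$.*

*(ii) If the system is irreducible, there is a norm $|\cdot|_p$ with $\mathbb E|\Phi(t)y|_p^p=e^{g(p)t}|y|_p^p$ for all $t,y$. For $p=2$ it comes from an inner product.*

*(iii) If the system is irreducible and $g(s)=g(q)=0$ with $0<s<q$ and $q\ge2$, then it is neutral.*

*Proof.* (i) Clearly $g\ge g_j$. The matrix $\Phi(N)$ is a product of $N$ independent block triangular matrices. Each of its blocks is therefore a sum of at most $(N+1)^r$ products. Each product consists of at most $r$ runs of diagonal factors and at most $r-1$ off-diagonal factors, all independent. Minkowski's inequality gives the reverse bound.

(ii) For $\beta>g(p)$, let $F_\beta(y)=\int_0^\infty e^{-\beta t}\mathbb E|\Phi(t)y|^pdt$. Then $F_\beta^{1/p}$ is a norm, and
$$\mathbb EF_\beta(\Phi(t)y)=e^{\beta t}\Big(F_\beta(y)-\int_0^te^{-\beta s}\mathbb E|\Phi(s)y|^pds\Big).$$
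Since $\mathbb E|\Phi(t)|^p\ge e^{g(p)t}$, the maximum of $F_\beta$ on the unit sphere diverges as $\beta\downarrow g(p)$. Divide by this maximum and apply the Arzelà–Ascoli theorem. The limit is a nonzero seminorm with the required identity. Its kernel is invariant, hence trivial. For $p=2$, all the $F_\beta$ are quadratic forms.

(iii) Convexity gives $g(1)=g(2)=0$. Scale the norms from (ii) so that $|\cdot|_1\le|\cdot|_2$ and $\mathcal K=\{y:|y|_1=|y|_2=1\}$ is nonempty. For $y\in\mathcal K$,
$$1=\mathbb E|\Phi(t)y|_1\le\mathbb E|\Phi(t)y|_2\le(\mathbb E|\Phi(t)y|_2^2)^{1/2}=1.$$
Thus $\Phi(t)\mathcal K\subseteq\mathcal K$ almost surely, and $\mathcal K$ spans the space by irreducibility.

Let $\mathcal Q$ be the affine space of quadratic forms equal to $1$ on $\mathcal K$. The map $Q\mapsto Q\circ\Phi(t)$ sends $\mathcal Q$ injectively into itself, hence onto itself. So $\Phi(t)$ maps $\hat{\mathcal K}=\{y:Q(y)=1\text{ for all }Q\in\mathcal Q\}$ onto itself. This set contains $\mathcal K$, and it is compact because $|\cdot|_2^2\in\mathcal Q$. Its linear symmetries form a compact group, which preserves an inner product. ∎

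**Lemma 2.2.** *Let $D$ be exciting, and fix $T,\rho,\bar u>0$. For every ball $\mathcal B$ of sufficiently large radius, wherever it is centered, there is $c_{\mathcal B}>0$ such that every admissible policy satisfies*
$$\mathbb P[x(t+T)\in\mathcal B\mid\mathcal F_t]\ge c_{\mathcal B}\quad\text{on }\{|x(t)|\le\rho\}.$$

*Proof.* By a time shift, take $t=0$. The kernel of $G_s=\int_0^s\Phi^{-1}DD^{\mathsf T}\Phi^{-\mathsf T}d\tau$ is constant for small $s>0$, and this constant subspace is deterministic by Blumenthal's zero-one law. Fix $v$ in it. Consider the vectors $d$ for which $v^{\mathsf T}\Phi(s)^{-1}d$ almost surely vanishes near $s=0$. They form a subspace containing the range of $D$. This subspace is invariant, because
$$d\Phi^{-1}=-\Phi^{-1}\Big[\big(A-\sum_iC_i^2\big)dt+\sum_iC_i\,dW_i\Big].$$
Hence it is $\mathbb R^n$, so $v=0$, and $G_T>0$ almost surely. Now write
$$x(T)=\Phi(T)\Big(x_0+\int_0^T\Phi^{-1}Bu\,ds\Big)+\Phi(T)\int_0^T\Phi^{-1}D\,d\tilde W.$$
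With positive probability, $|\Phi^{\pm1}|\le L$ on $[0,T]$. On that event the first term is bounded by a constant $\rho'$. Given $W$, the second term is a nondegenerate Gaussian vector that does not depend on $u$ or $x_0$. Any radius larger than $\rho'$ therefore works. ∎

The remaining lemmas serve the construction of policies. For a positive Itô process $V$ with drift $a$ and diffusion vector $b$, and for $p\ge1$, put
$$\mathcal D_pV=a+\frac{p-1}{2}\frac{|b|^2}{V}.$$
Then $V^p$ has drift $pV^{p-1}\mathcal D_pV$. The operator $\mathcal D_p$ is positively homogeneous and nondecreasing in $p$. The Cauchy–Schwarz inequality and Itô's formula give
$$\mathcal D_p(V+V')\le\mathcal D_pV+\mathcal D_pV',\qquad \mathcal D_p(V^\alpha)=\alpha V^{\alpha-1}\mathcal D_{\alpha p}V\quad(\alpha\ge1). \tag{4}$$
The next proof uses a last-exit decomposition, as in Pemantle and Rosenthal [16].

**Lemma 2.3.** *If $Z\ge1$, $Z(0)$ is deterministic, and $\mathcal D_pZ\le-c\sqrt Z+L$, then $\sup_t\mathbb EZ(t)^{s/2}<\infty$ for $0\le s<2p-1$.*

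*Proof.* Let $S=\sqrt Z$. By (4), $\mathcal D_{2p}S\le-c/2+L/(2S)$. Hence the drift of $S^{2p}$ is bounded above, and there are $\gamma>0$ and $\rho\ge S(0)$ with $\mathcal D_{2p}S\le-\gamma$ whenever $S\ge\rho$.

Fix $t$. For integers $0\le i\le t$, let $F_i$ be the event that $S\le\rho$ somewhere in $[(t-i-1)_+,t-i]$. Starting from the first such time gives $\mathbb E[S(t-i)^{2p};F_i]\le L$. Put $E_0=F_0$ and $E_i=F_i\cap\{S>\rho\text{ on }[t-i,t]\}$ for $i\ge1$. These events cover the sample space.

From time $t-i$ until $S$ is next at most $\rho$, the process $(S(\tau)+\gamma(\tau-t+i))^{2p}$ has nonpositive drift. Thus $\mathbb E[(S(t)+\gamma i)^{2p};E_i]\le L$, and so $\mathbb E[S(t)^s;E_i]\le L(1+\gamma i)^{s-2p}$. These bounds are summable and do not depend on $t$. ∎

For $z=(z_1,\dots,z_k)\in(\mathbb R^d)^k$, let $Jz=(0,z_1,\dots,z_{k-1})$, and let $b$ embed $\mathbb R^d$ as the first component. The following is a smoothed form of the construction in [13].

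**Lemma 2.4.** *There are a smooth function $\Theta(z)\ge1$, a smooth bounded feedback $\omega(z)$, and $c_0>0$ such that*
$$|z_a|\le L\Theta^a,\quad|\partial_{z_1}\Theta|\le L,\quad|\partial_{z_1}^2\Theta|\le L/\Theta,\quad\nabla\Theta\cdot(Jz+b\omega)\le-c_0+c_0/\Theta.$$

*Proof.* Let $\Delta_\tau=\operatorname{diag}(\tau I,\dots,\tau^kI)$ and
$$\Sigma_\tau=\tau\int_0^\infty e^{-s/\tau}e^{-Js}bb^{\mathsf T}e^{-J^{\mathsf T}s}ds.$$
Then $\Sigma_\tau=\Delta_\tau\Sigma_1\Delta_\tau>0$, $\partial_\tau\Sigma_\tau>0$, and $J\Sigma_1+\Sigma_1J^{\mathsf T}+\Sigma_1=bb^{\mathsf T}$.

For $(z_0,z)\ne0$, the equation $Q:=z_0^2/\tau^2+z^{\mathsf T}\Sigma_\tau^{-1}z=1$ has a unique solution $\tau>0$. This solution is smooth, and it is homogeneous of degree one under $(z_0,z)\mapsto(sz_0,\Delta_sz)$. Let $\Theta(z)$ be its value at $z_0=1$. The first three bounds follow from homogeneity.

Take $\omega=-\frac12b^{\mathsf T}\Sigma_1^{-1}\Delta_\Theta^{-1}z$, which is bounded. With $\tau$ frozen at $\Theta$, the derivative of $Q$ along $Jz+b\omega$ is $-\Theta^{-1}(1-\Theta^{-2})$, by the identity for $\Sigma_1$. At the solution, $-\tau\partial_\tau Q$ is positive and dilation invariant, hence at most some constant $1/c_0$. Implicit differentiation gives $\nabla\Theta\cdot(Jz+b\omega)\le-c_0(1-\Theta^{-2})$. ∎

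**Lemma 2.5.** *Consider a cascade whose blocks are neutral or $2$-stable, and let $\mathcal J$ index the neutral ones. For each $j\in\mathcal J$ there are a block row $M_j=[M_{j1},\dots,M_{j,j-1},I,0,\dots,0]$ and matrices $N_{jl}$ ($l\in\mathcal J$, $l<j$) such that*
$$A^{(j)\mathsf T}M_j+M_jA+\sum_iC_i^{(j)\mathsf T}M_jC_i=\sum_lN_{jl}M_l,\qquad\Phi_j^{\mathsf T}N_{jl}=N_{jl}\Phi_l^{\mathsf T}. \tag{5}$$

*Proof.* Define $\mathcal S_{jl}X=A^{(j)\mathsf T}X+XA^{(l)}+\sum_iC_i^{(j)\mathsf T}XC_i^{(l)}$. By Itô's formula, $e^{t\mathcal S_{jl}}X=\mathbb E[\Phi_j(t)^{\mathsf T}X\Phi_l(t)]$.

If block $l$ is $2$-stable, this semigroup tends to zero, so $\mathcal S_{jl}$ is invertible. If block $l$ is neutral, the semigroup is bounded, so the range and kernel of $\mathcal S_{jl}$ are complementary. For $X$ in the kernel, $\Phi_j^{\mathsf T}X\Phi_l$ has mean $X$ and the same Frobenius norm as $X$. It therefore equals $X$ almost surely.

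Proceed by induction on $j$. Block columns $l\ge j$ of the first identity in (5) hold because $\mathcal S_{jj}I=0$. For $l=j-1,\dots,1$ in turn, column $l$ prescribes $\mathcal S_{jl}M_{jl}-N_{jl}$ in terms of matrices already chosen, with $N_{jl}$ absent if $l\notin\mathcal J$. This equation has a solution with $N_{jl}\in\ker\mathcal S_{jl}$. ∎

## III. Conditions for Possibility and Impossibility of Stabilization

We begin with obstructions that no increase of the input bound can remove.

**Theorem 3.1.** *Let $q\ge2$, let $D$ be exciting, and fix a cascade with irreducible blocks. The following hold for every $\bar u$, every $x_0$, and every admissible policy.*

*(a) If some block is neither neutral nor $q$-stable, then (2) fails. More precisely, for all sufficiently large $T$,*
$$\sup_{\rho>0}\ \limsup_{N\to\infty}\frac1N\sum_{m=0}^{N-1}\mathbb E\min(|x(mT)|,\rho)^q=\infty. \tag{6}$$

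*(b) If the system is not mean-square stabilizable, then (2) fails.*

*Proof.* (a) Let $j$ be the first such block. By Lemma 2.1(i) and continuity, the subsystem $x_{<j}$ has a nonpositive exponent at some $p>q$. Put $s=(q-1)p/(p-1)\in(1,q)$. Then
$$(q-1)g_j(s)/s<g_j(q). \tag{7}$$
If $g_j(q)>0$, this follows from $g_j(s)/s\le g_j(q)/q$. If $g_j(q)=0$, it follows from Lemma 2.1(iii).

Let $|\cdot|_*$ be the norm of Lemma 2.1(ii) for block $j$ and order $q$. Set
$$\mu=e^{g_j(q)T}\ge1,\qquad a_T=2+(\mathbb E|\Phi_{<j}(T)|^p)^{1/p},\qquad b_T=(\mathbb E|\Phi_j(T)|_*^s)^{1/s}.$$
By (7), $a_T(2b_T)^{q-1}\le\mu/2$ for all large $T$. Fix such a $T$.

Write $y=|x_j|_*$ and $w=w_0+|x_{<j}|$ at time $t$, and use primes for time $t+T$. Let $\mathbb E_t$ and $\|\cdot\|_s$ denote the expectation and the $L^s$ norm conditional on $\mathcal F_t$. For a large constant $w_0\ge1$, (3) gives
$$\|w'\|_p\le a_Tw,\qquad\|y'+w'\|_s\le b_Ty+Lw,\qquad\|y'\|_q\ge\mu^{1/q}y-Lw.$$
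Define $G=(y+w)^{q-1}w\ge1$ and $h=y^q-\Lambda G$, with $\Lambda$ to be chosen. The third bound implies $\mathbb E_t(y')^q\ge\mu y^q-LG$. On $\{h>0\}$ we have $y>\Lambda w$. So for large $\Lambda$, Hölder's inequality gives, on that set,
$$\mathbb E_tG'\le(2b_Ty)^{q-1}a_Tw\le\tfrac\mu2G,\qquad\mathbb E_th'\ge\mu h+(\tfrac12\Lambda\mu-L)G\ge h+1.$$
On $\{h\le0\}$ we use Lemma 2.2, noting that $\{h\ge1\}$ contains balls of every radius. The two cases yield a continuous function $\phi>0$ with
$$\mathbb E_th_+(x')\ge h_+(x)+\phi(x). \tag{8}$$

Suppose (6) fails. Then the averaged laws of $x(mT)$ are tight, and a weak limit point $\nu$ has a finite $q$th moment. In particular $\int h_+d\nu<\infty$. Let $0\le\chi\le1$ be continuous with compact support, and let $\delta>0$. On that support, $\mathbb E_th_+(x')^2$ is bounded. Hence (8) gives, for a large constant $H$,
$$\mathbb E_t\min(h_+(x'),H)\ge\chi(x)\big(h_+(x)+\phi(x)\big)-\delta.$$
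Averaging and passing to the limit, we obtain $\int h_+d\nu\ge\int\chi(h_++\phi)\,d\nu-\delta$. Letting $\delta\downarrow0$ and $\chi\uparrow1$ gives $\int\phi\,d\nu\le0$, a contradiction.

(b) Mean-square stabilizability is equivalent to the existence of $X>0$ and $Y$ with $AX+XA^{\mathsf T}+\sum_iC_iXC_i^{\mathsf T}+BY+Y^{\mathsf T}B^{\mathsf T}<0$ [17, Ch. 9]. If there is no such pair, convex separation gives a nonzero $R\ge0$ with
$$RB=0,\qquad Q:=A^{\mathsf T}R+RA+\sum_iC_i^{\mathsf T}RC_i\ge0.$$
Then $\frac{d}{dt}\mathbb E[x^{\mathsf T}Rx]=\mathbb E[x^{\mathsf T}Qx]+\operatorname{tr}(D^{\mathsf T}RD)$.

Assume (2). If $Q\ne0$, Lemma 2.2 bounds $\mathbb E[x^{\mathsf T}Qx]$ away from zero for $t\ge1$, contradicting (2). So $Q=0$, and (2) also forces $RD=0$. But $Q=0$ means $\mathbb E[\Phi^{\mathsf T}R\Phi]=R$. Thus $\ker R$ is a proper invariant subspace containing the range of $D$, which is excluded. ∎

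In particular, for an irreducible non-neutral plant with exciting $D$, a bounded input achieves (2) only if the zero input does.

For the converse, define
$$\Gamma_0=q,\quad\Gamma_1=q+1,\quad\Gamma_2=2q+1,\quad\Gamma_3=\tfrac32(2q+1),\quad\Gamma_{k+2}=\tfrac52\Gamma_k\ \ (k\ge2).$$
For $k\ge1$, the ratios $\Gamma_{k+1}/\Gamma_k$ are alternately at least $5/3$ and equal to $3/2$. It follows that
$$\Gamma_{k+m}\ge(m+\tfrac12)\Gamma_k,\qquad\Gamma_k\ge qk+1\qquad(k,m\ge1). \tag{9}$$
Given a cascade, let $k_j$ be the number of neutral blocks with index greater than $j$.

**Theorem 3.2.** *Let $q\ge2$. Suppose that (1) is mean-square stabilizable and has a cascade in which every block $j$ is neutral or $\Gamma_{k_j}$-stable. Then for every $D$, every $\bar u>0$, and every $x_0$, some admissible policy achieves (2). For a given cascade, the policy does not depend on $q$.*

*Proof.* Let $\mathcal J$ index the $k$ neutral blocks, and put $f_j=1+|x_{<j}|$.

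*Step 1: Stable blocks.* Suppose block $j$ is $2p$-stable with $p\ge1$. Following [18], let $F(y)=\int_0^\infty\mathbb E|\Phi_j(t)y|^{2p}dt$. This function is $C^2$, positive away from zero, and homogeneous of degree $2p$. The generator of the unforced block maps it to $-|y|^{2p}$.

Under an admissible policy, the other drift and diffusion terms acting on $x_j$ are bounded by $Lf_j$. The drift of $F(x_j)$ is therefore at most $|x_j|^{2p-2}(-\frac12|x_j|^2+Lf_j^2)$. Hence $Y_j=(1+F(x_j))^{1/p}$, which is comparable to $1+|x_j|^2$, satisfies
$$\mathcal D_pY_j\le-cY_j+Lf_j^2. \tag{10}$$
With $2p=q$, Young's inequality bounds the drift of $Y_j^{q/2}$ by $-cY_j^{q/2}+Lf_j^q$. So a $q$-stable block has a bounded $q$th moment whenever $x_{<j}$ does. If $k=0$, this proves the theorem with $u=0$. Assume $k\ge1$.

*Step 2: Emulating full actuation.* Choose $K$ and $P>0$ with
$$(A+BK)^{\mathsf T}P+P(A+BK)+\sum_iC_i^{\mathsf T}PC_i=-I.$$
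Let $V=e^{\mathsf T}Pe$, and choose $\rho>0$ such that $|Ke|\le\bar u$ when $V\le\rho$. Let $\chi(e)\in[0,1]$ be smooth, equal to one near the origin, and zero when $V\ge\rho$. The policy is
$$u=Ke,\qquad de=\big((A+BK)e-v\big)dt+\chi(e)\sum_iC_ie\,dW_i,\qquad e(0)=0.$$
The signal $v$ is chosen in Step 3 and satisfies $|v|=O(\varepsilon)$ for a small parameter $\varepsilon$. Throughout, $L_0$ is one sufficiently large constant, independent of $\varepsilon$ and $q$.

The drift of $V$ is at most $-\frac12|e|^2+L_0\varepsilon^2$. For small $\varepsilon$, the process $V$ has negative drift and no diffusion on $\{V\ge\rho\}$. Thus $V\le\rho$ at all times, and $u$ is admissible. The difference $\xi=x-e$ obeys
$$d\xi=(A\xi+v)\,dt+\sum_i(C_i\xi+\tilde e_i)\,dW_i+D\,d\tilde W,$$
where $\tilde e_i=(1-\chi(e))C_ie=O(|e|^2)$.

*Step 3: One integrator chain for each neutral block.* For $j\in\mathcal J$, let $\eta_j=\Phi_j^{\mathsf T}M_j\xi$. Itô's formula and (5) give
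$$d\eta_j=\Big(\sum_lN_{jl}\eta_l+\Phi_j^{\mathsf T}M_jv\Big)dt+d\Xi_j,$$
where
$$\begin{aligned}d\Xi_j=\Phi_j^{\mathsf T}\Big[&\sum_iC_i^{(j)\mathsf T}M_j\tilde e_i\,dt+M_jD\,d\tilde W\\&+\sum_i\big((C_i^{(j)\mathsf T}M_j+M_jC_i)\xi+M_j\tilde e_i\big)dW_i\Big].\end{aligned}$$
The drift of $\Xi_j$ is $O(|e|^2)$. Neutrality makes each $C_i^{(j)}$ skew-symmetric, so $\xi_j$ cancels from the diffusion of $\Xi_j$. That diffusion is therefore bounded by $Lf_j$.

For each $l\in\mathcal J$, introduce a controller state $z^l=(z^l_1,\dots,z^l_k)$ with
$$dz^l=\big(Jz^l+b\,\omega(z^l)\big)dt+\varepsilon^{-1}b\,d\Xi_l,\qquad z^l(0)=\varepsilon^{-1}b\,\eta_l(0).$$
The matrix obtained by stacking the $M_l$ has full row rank. Using a fixed right inverse, choose $v$ so that $M_lv=\varepsilon\Phi_l\,\omega(z^l)$ for all $l\in\mathcal J$. Since the $\Phi_l$ are orthogonal, the equations for $(x,e,z)$ have locally Lipschitz coefficients of linear growth. They have a unique global solution.

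Let $\mathcal N=(N_{jl})$, so that $\mathcal N^k=0$, and let $\iota_l$ be the inclusion of block $l$. Then
$$\eta=\varepsilon\sum_{l\in\mathcal J}\sum_{a=1}^k\mathcal N^{a-1}\iota_lz^l_a,$$
because both sides solve the same linear equation with the same initial value.

For neutral $l\le j$, let $m_{lj}=k_{l-1}-k_j$ be the number of neutral blocks from $l$ to $j$ inclusive. The $(j,l)$ block of $\mathcal N^{a-1}$ vanishes if $a>m_{lj}$. With $\Theta_l=\Theta(z^l)$, Lemma 2.4 and the form of $M_j$ give
$$|x_j|\le L\Big(f_j+\sum_{l\in\mathcal J,\,l\le j}\Theta_l^{m_{lj}}\Big),\qquad j\in\mathcal J. \tag{11}$$

By Lemma 2.4, the drift of $\Theta_l$ is at most $-c_0+L_0|e|^2/\varepsilon+Lf_l^2/\Theta_l$. Put $S_l=\Theta_l+2L_0V/\varepsilon$, and fix $\varepsilon$ small enough that also $2L_0^2\varepsilon\le c_0/2$. Then $S_l$ is comparable to $\Theta_l$, its drift is at most $-c_0/2+Lf_l^2/S_l$, and its diffusion is at most $Lf_l$. By (4), for every $p\ge1$,
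$$\mathcal D_p(S_l^2)\le-c_0S_l+L_pf_l^2. \tag{12}$$
The policy is now fixed, and $q$ has not been used to define it.

*Step 4: Nested Lyapunov functions.* Put $p_j=(1+\delta)\Gamma_{k_j}/2$, with $\delta>0$ so small that each non-neutral block $j$ is $2p_j$-stable. For every $j\ge0$ with $k_j\ge1$, we construct $H_j\ge1$ such that
$$\mathcal D_{p_j}H_j\le-c\big(|x_{\le j}|^2+\sqrt{H_j}\big)+L. \tag{13}$$
Start with $H_0=1$, and suppose that $H_{j-1}$ has been constructed.

If block $j$ is not neutral, then $p_j=p_{j-1}$. By (4) and (10), $H_j=Y_j+\Lambda H_{j-1}$ satisfies (13) for large $\Lambda$.

If block $j$ is neutral, let $Z_j=S_j^2+\Lambda H_{j-1}$. For large $\Lambda$, (4) and (12) give
$$\mathcal D_{p_{j-1}}Z_j\le-c\sqrt{Z_j}+L. \tag{14}$$
If $k_j=0$, the construction ends. Otherwise set
$$H_j=H_{j-1}+\sum_{l\in\mathcal J,\,l\le j}Z_l^{m_{lj}+1/2}.$$
For $m=m_{lj}$, (9) gives $(m+\frac12)p_j\le p_{l-1}$. So by (4) and (14),
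$$\mathcal D_{p_j}\big(Z_l^{m+1/2}\big)\le(m+\tfrac12)Z_l^{m-1/2}\,\mathcal D_{p_{l-1}}Z_l\le-cZ_l^m+L.$$
The term $Z_l^m$ dominates both $\Theta_l^{2m}$ and $(Z_l^{m+1/2})^{1/2}$. Together with (11) and $p_j\le p_{j-1}$, this proves (13).

*Step 5: Moment bounds.* Inequality (14) now holds for every neutral block. By (9), $qk_{l-1}<2p_{l-1}-1$. Lemma 2.3 therefore gives $\sup_t\mathbb E\,\Theta_l^{qk_{l-1}}<\infty$ for $l\in\mathcal J$. Since $m_{lj}\le k_{l-1}$, (2) follows by induction on $j$, using (11) for neutral blocks and Step 1 for the others. ∎

Together, the two theorems extend the deterministic criterion to (1).

**Theorem 3.3.** *If $D$ is exciting, the following are equivalent.*

*(i) For each $q\ge2$, (2) holds for some $\bar u$, some $x_0$, and some admissible policy.*

*(ii) For every $\bar u>0$ and every $x_0$, a single admissible policy achieves (2) for all $q\ge2$.*

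*(iii) The system is mean-square stabilizable and $g(p)\le0$ for all $p>0$.*

*Proof.* Fix a cascade with irreducible blocks. Clearly (ii) implies (i). Under (i), Theorem 3.1 and Lemma 2.1(i) give mean-square stabilizability and $g(q)\le0$ for all $q\ge2$. Convexity gives (iii).

Under (iii), each $g_j$ is convex and nonpositive with $g_j(0)=0$. It is therefore either negative on $(0,\infty)$ or identically zero. In the second case the block is neutral by Lemma 2.1(iii). Theorem 3.2 now applies for every $q$ and gives (ii). ∎

**Remark 3.4 (Static feedback).** As in [10], our policies may use the noise history. If $DD^{\mathsf T}>0$, static state feedback does equally well. Given a policy satisfying (2), let $\pi$ be a limit point of the time-averaged laws of $(x,u)$. It has a finite $q$th moment and annihilates the controlled generator on test functions. For nondegenerate diffusions, this implies that its $x$-marginal is invariant under the Borel feedback $\int u\,\pi(du\mid x)$ [19, Chs. 2–3], which is bounded by $\bar u$. Under this feedback, the parabolic Harnack inequality [20] and invariance give $\mathbb E|x(t)|^q\le L(x_0)\int|x|^qd\pi$ for all $x_0$ and $t\ge1$. ◁

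**Remark 3.5 (The undecided range).** For a fixed $q$, Theorems 3.1 and 3.2 do not decide systems with a block that is $q$-stable but not $\Gamma_{k_j}$-stable. There the answer depends on the couplings between blocks. Section IV settles this range for marginally stable systems, but we do not settle it in general. ◁

### A. Tightness of the orders $\Gamma_k$

The exponential growth of $\Gamma_k$ has a simple cause. A bounded input needs time of order $\rho$ to remove a velocity $\rho$ from a double integrator, and meanwhile the position reaches order $\rho^2$. If this position is the noise intensity of a second double integrator, the latter acquires a velocity of order $\rho^{5/2}$. The next result shows that no policy avoids this effect. The order $\Gamma_0$ is optimal by Theorem 3.1.

**Proposition 3.6.** *For every $q\ge2$ and $k\ge1$, there is a mean-square stabilizable system with the following properties. Its first block is $p$-stable for all $0<p<\Gamma_k$, its other $k$ blocks are neutral, and (2) fails for every $\bar u$, every $x_0$, and every admissible policy.*

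*Proof.* Write $k=m_1+\dots+m_d$, where $m_1\in\{1,2\}$ and all other $m_j$ equal $2$. Put $\theta=\prod_{j<d}(m_j+\frac12)$ and $\kappa=\theta(qm_d+1)=\Gamma_k$. Consider the scalar process
$$dy=-\tfrac{\kappa-1}{2}\,y\,dt+y\,dW_0+d\tilde W,$$
followed by $d$ integrator chains
$$dz_{j,1}=u_j\,dt+\sigma_j\,dW_j,\qquad dz_{j,2}=z_{j,1}\,dt\quad(\text{if }m_j=2),$$
where $\sigma_1=y$ and $\sigma_{j+1}=z_{j,m_j}$. The first block has exponent $p(p-\kappa)/2$, and each coordinate $z_{j,a}$ is a neutral block. Making each chain Hurwitz with its own input stabilizes the system in mean square, by Lemma 2.1(i).

Fix an admissible policy and let $\mathcal Y=\sigma(W_0,\tilde W)$. The processes $W_1,\dots,W_d$ remain Wiener processes for the filtration $\mathcal F_t\vee\mathcal Y$. Let $\|\cdot\|$ be the $L^2$ norm conditional on $\mathcal Y$. We have
$$\|z_{j,1}(s+h)\|\ge\Big(\int_s^{s+h}\|\sigma_j\|^2dt\Big)^{1/2}-\bar uh, \tag{15}$$
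$$\int_s^{s+h}\|z_{j,m_j}\|^2dt\ge c\,h^{2m_j-1}\|z_{j,1}(s)\|^2-Lh^{2m_j+1}. \tag{16}$$
Inequality (15) follows from the Itô isometry. For (16), condition $z_{j,m_j}(s+\tau)$ on $\mathcal F_s\vee\mathcal Y$. The result differs by at most $\bar u\tau^{m_j}$ from a polynomial in $\tau$ with leading term $z_{j,1}(s)\tau^{m_j-1}$. By continuity, both inequalities hold almost surely for all $s,h$ at once.

Suppose $\|z_{j,1}(s)\|\ge a$ with $a$ large, and take $h$ to be a small fixed multiple of $a$. The integral in (16) is then at least $ca^{2m_j+1}$. If $j<d$, (15) gives $\|z_{j+1,1}(s+h)\|\ge ca^{m_j+1/2}$.

If $y\ge\rho$ on $[s,s+1]$, then $\|z_{1,1}(s+1)\|\ge\rho-\bar u$. We iterate the preceding step and apply Jensen's inequality to the last chain. For $\rho$ above some constant $\rho_0\ge1$, this gives
$$\int_s^{s+L_1\rho^\theta}\mathbb E[\,|x|^q\mid\mathcal Y\,]\,dt\ge c\rho^{\theta(qm_d+1)}=c\rho^\kappa, \tag{17}$$
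with a fixed constant $L_1$.

It remains to count these episodes. The diffusion $y$ has scale function $\int_0^y(1+v^2)^{(\kappa-1)/2}dv$ and finite speed measure. Its successive cycles from $0$ to $1$ and back to $0$ are thus independent and identically distributed, with finite mean length. A cycle reaches $2\rho$ with probability at least $c\rho^{-\kappa}$. It then stays above $\rho$ for one time unit with probability bounded below, because $y/\rho$ converges to a geometric Brownian motion as $\rho\to\infty$.

Call the *height* of a cycle the largest level that it maintains for a unit interval. Keep the cycles of height at least $\rho_0$. Let $\rho_i$ be their heights truncated at $\bar\rho\ge\rho_0$, and let $[s_i,s_i+1]$ be the corresponding intervals, $i\ge1$. Then $s_{i+1}\ge s_i+1$, and $s_i/i$ tends to a finite constant. The tail bound shows that $\mathbb E\rho_1^\kappa\to\infty$ as $\bar\rho\to\infty$.

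Select $i_1=1$ and $i_{m+1}=i_m+\lceil L_1\rho_{i_m}^\theta\rceil$. The selected intervals in (17) do not overlap, and the $\rho_{i_m}$ are independent copies of $\rho_1$. By the strong law of large numbers, almost surely,
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[\,|x|^q\mid\mathcal Y\,]\,ds\ge c\,\frac{\mathbb E\rho_1^\kappa}{\mathbb E\rho_1^\theta}\ge c\,(\mathbb E\rho_1^\kappa)^{1-\theta/\kappa},$$
where $c$ does not depend on $\bar\rho$. Letting $\bar\rho\to\infty$ and applying Fatou's lemma shows that (2) fails. ∎

## IV. Special Setting with Marginal Stability

Suppose now that $\sup_t\mathbb E|\Phi(t)|^2<\infty$. This is the counterpart of the class studied in [5], [6]. The second-moment semigroups are bounded, so the limits
$$R=\lim_{t\to\infty}\frac1t\int_0^t\mathbb E[\Phi^{\mathsf T}\Phi]\,ds,\qquad X=\lim_{t\to\infty}\frac1t\int_0^t\mathbb E[\Phi\Phi^{\mathsf T}]\,ds$$
exist. They satisfy $\mathbb E[\Phi^{\mathsf T}R\Phi]=R$ and $\mathbb E[\Phi X\Phi^{\mathsf T}]=X$. Hence $\ker R$ and $\operatorname{range}X$ are invariant. Choose a cascade $(x_1,x_2,x_3)$ with
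$$\{x_1=0\}=\ker R+\operatorname{range}X,\qquad x^{\mathsf T}Rx=|x_1|^2+|x_2|^2.$$
Conditions on empty blocks are void.

**Theorem 4.1.** *Suppose that $\sup_t\mathbb E|\Phi(t)|^2<\infty$, $D$ is exciting, and $q\ge2$. Fix any $\bar u>0$ and $x_0$. An admissible policy achieving (2) exists if and only if the system is mean-square stabilizable, block 1 is $(q+1)$-stable, block 2 is neutral, and block 3 is $q$-stable.*

*Proof.* Sufficiency is Theorem 3.2. Assume (2). Theorem 3.1(b) gives mean-square stabilizability.

By the definitions of $X$ and $R$, the time averages of $\mathbb E|\Phi_1|^2$ and $\mathbb E|\Phi_3|^2$ tend to zero. Blocks 1 and 3 are therefore $2$-stable and contain no neutral sub-blocks. Theorem 3.1(a) and Lemma 2.1(i) show that block 3 is $q$-stable.

Block 2 satisfies $\mathbb E[\Phi_2^{\mathsf T}\Phi_2]=I$ and $\mathbb E[\Phi_2X_2\Phi_2^{\mathsf T}]=X_2$ for some $X_2>0$. Given an invariant subspace of this block, write $\Phi_2=\begin{bmatrix}\alpha&0\\\beta&\gamma\end{bmatrix}$ in orthonormal coordinates. Then
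$$\mathbb E[\alpha^{\mathsf T}\alpha+\beta^{\mathsf T}\beta]=I,\qquad\mathbb E[\alpha X'\alpha^{\mathsf T}]=X',$$
where $X'>0$ is the upper left corner of $X_2$. Multiplying the first identity by $X'$ and taking traces gives $\beta=0$. So block 2 is a direct sum of irreducible blocks, each with zero second-moment exponent. None of them is $q$-stable, so all are neutral by Theorem 3.1(a).

For block 1, take any $T$ so large that $\mathbb E|\Phi_1(T)|^2\le\frac12$. The unforced system preserves the mean of $|x_1|^2+|x_2|^2$. With primes denoting time $t+T$, (3) gives
$$\mathbb E_t|x_2'|^2\ge|x_2|^2+\tfrac12|x_1|^2-L|x|.$$
Let $\psi_\rho(s)=\int_0^{s_+}\min(\tau,\rho^2)^{(q-1)/2}d\tau$. This function is convex and nondecreasing, has linear growth, and is superadditive on $[0,\infty)$. Jensen's inequality and $\psi_\rho'(|x|^2)\le|x|^{q-1}$ give
$$\mathbb E_t\psi_\rho(|x_2'|^2)\ge\psi_\rho(|x_2|^2)+\psi_\rho(\tfrac12|x_1|^2)-L|x|^q,$$
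with $L$ independent of $\rho$. Also $\psi_\rho(\frac12|x_1|^2)\ge c\min(|x_1|,\rho)^{q+1}$. We take expectations and sum over $t=mT$. Since $\mathbb E\psi_\rho(|x_2|^2)$ is bounded in time,
$$\sup_{\rho>0}\ \limsup_{N\to\infty}\frac1N\sum_{m=0}^{N-1}\mathbb E\min(|x_1(mT)|,\rho)^{q+1}\le L\sup_t\mathbb E|x(t)|^q<\infty.$$
The process $x_1$ solves a system of the form (1) with exciting additive noise. Theorem 3.1(a), applied to that system with order $q+1$, shows that block 1 is $(q+1)$-stable. ∎

## V. Examples

*Example 1.* Consider a vehicle with velocity $y$, position $z$, and a noisy drag coefficient:
$$dy=(-ay+u)\,dt+\sigma y\,dW+d\tilde W,\qquad dz=y\,dt,\qquad 2a>\sigma^2>0.$$
For every $\varepsilon>0$, the feedback $u=-\varepsilon z$ is mean-square stabilizing, with stationary input power $\varepsilon/(2a-\sigma^2)$. So arbitrarily little stationary power is needed.

In the unforced system, $z+y/a$ is an $L^2$-bounded martingale. One finds $R>0$, with velocity as block 1 and position as block 2. Since $g_1(3)=3(\sigma^2-a)$, Theorem 4.1 shows that a bounded input can keep the second moment bounded if and only if $a>\sigma^2$. For $\sigma^2/2<a\le\sigma^2$, no finite amplitude bound suffices.

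*Example 2.* Setting 1 of the first example in [10] has $A=\begin{bmatrix}0&1\\-1&-0.5\end{bmatrix}$, and the matrix inequality verified there implies $g(2)>0$. The result of [10] excludes stabilization when $\bar u^2<7.4$. Since $A$ has no real eigenvalue, the system is irreducible and its nonzero $D$ is exciting. Theorem 3.1 excludes stabilization for every finite $\bar u$.

## VI. Conclusion

For linear Itô systems with exciting additive noise, we have characterized when bounded inputs can keep all moments bounded. For one moment of order $q\ge2$, we have given an exact criterion under mean-square marginal stability. In general we have given a necessary condition and a sufficient condition, and we have shown that the orders $\Gamma_k$ in the sufficient condition are optimal. An exact criterion for a single moment that accounts for all couplings between neutral blocks remains open.
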